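\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\emp}{\mathfrak{e}_n}
\newcommand{\dtv}{\mathrm{d}_{TV}}
\newcommand{\dk}{\mathrm{d}_{K}}
\DeclareMathOperator{\tr}{tr}

\title[Lipschitz continuity of Gaussian process posteriors]{On Lipschitz continuity of Gaussian process posteriors, uniformly in the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F15, 62G20, 60G15, 49Q22}
\keywords{Bayesian well-posedness, continuous dependence on data, infinite-dimensional exponential family, logistic Gaussian process, Wasserstein distance}

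\begin{document}

\begin{abstract}
For density estimation with a Gaussian process prior on the log-density, we prove that the posterior distribution is a Lipschitz function of the empirical measure, for all data and with a constant independent of the sample size. The distance is the one generated by the prior covariance. The optimal constant equals one for priors of moderate variance, and we determine its order of growth for large variance. For the Wiener prior we obtain uniform Lipschitz estimates also in the Kantorovich and total variation distances between densities. We give applications to classification, grouped data and consistency.
\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

We study the stability of a nonparametric Bayesian inference under perturbations of a large sample. For a fixed number $n$ of observations, the posterior distribution of a dominated model depends continuously on the data under mild assumptions. Our question is whether the modulus of continuity survives as $n$ grows. In other words, we ask whether two samples with close empirical measures lead to close inferences, however large they are and whatever mechanism produced them.

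Continuity with respect to the data is the subject of the \emph{well-posedness} theory of \cite{St,La}, whose constants deteriorate when the posterior concentrates \cite{Sp,CL}. Dolera and Mainini \cite{DM1} proved a general estimate in total variation and applied it, for one observation, to the logistic transform of Brownian motion. They also proposed to deduce consistency and discretization bounds from continuity with respect to the empirical measure. This requires control of the constants as $n\to\infty$, which was obtained for regular finite-dimensional models from weighted Poincar\'e inequalities \cite{DM2,DFM}. For infinite-dimensional exponential families, the large sample estimates of \cite{DFM} and of the recent paper \cite{DFG} are local. They hold around a true parameter that belongs to the model, under assumptions on the Fisher information. A global Lipschitz bound is the main hypothesis of \cite{CDFM}, where the applications concern the Dirichlet and normalized extended gamma processes. We are not aware of any global bound independent of $n$ for Gaussian process priors on densities.

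In this paper we prove such bounds for the \emph{logistic Gaussian process} model \cite{Leo,Len,VZ}. Our only standing assumptions are the following:
\begin{itemize}
\item $\X$ is a compact metric space, and $\lambda$ belongs to the set $\Pc(\X)$ of Borel probability measures on $\X$;
\item the prior $\pi$ is a centered Gaussian measure on $\Theta:=\mathrm{C}(\X)$;
\item the model is $P_\theta(\ud x):=e^{\theta(x)-M(\theta)}\lambda(\ud x)$, with $M(\theta):=\log\int_\X e^{\theta}\,\ud\lambda$.
\end{itemize}
A nonzero prior mean can be absorbed into $\lambda$. As in \cite{DM1}, for $\mu\in\Pc(\X)$ we put
\[
\pi_n^*(\ud\theta\,|\,\mu):=\frac{\exp\{n\int_\X\theta\,\ud\mu-nM(\theta)\}\,\pi(\ud\theta)}{\int_\Theta\exp\{n\int_\X\tau\,\ud\mu-nM(\tau)\}\,\pi(\ud\tau)} .
\]
The posterior given $x=(x_1,\dots,x_n)$ is then $\pi_n(\cdot\,|\,x)=\pi_n^*(\cdot\,|\,\emp^x)$, where $\emp^x:=\frac1n\sum_i\delta_{x_i}$. Given a (pseudo-)distance $\ud$ on $\Pc(\X)$, we compare two laws on $\Theta$ by the Wasserstein distance
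\[
\W_p^{\ud}(\pi_1,\pi_2):=\inf\big\{\big(\E\,\ud(P_\theta,P_{\theta'})^p\big)^{1/p}\ :\ \theta\sim\pi_1,\ \theta'\sim\pi_2\big\}.
\]
Our goal is an estimate with the same distance on both sides, namely
\begin{equation}\label{eq:main}
\W_p^{\ud}\big(\pi_n^*(\cdot\,|\,\mu),\pi_n^*(\cdot\,|\,\nu)\big)\le L\,\ud(\mu,\nu)\qquad\forall\ n\ge1,\quad\forall\ \mu,\nu\in\Pc(\X).
\end{equation}
It implies that replacing one observation moves the posterior by $O(1/n)$. This is far below the sampling error $n^{-1/2}$, so \eqref{eq:main} does not follow from a contraction rate.

We show that \eqref{eq:main} holds with $p=2$ for \emph{every} Gaussian prior, if $\ud$ is the maximum mean discrepancy of the prior covariance (Theorem \ref{thm:main}). The constant depends only on the largest variance of an increment of $\theta$, and $L=1$ when this variance is at most $8$. For the Wiener prior, which is the example of \cite{DM1}, we prove \eqref{eq:main} in two distances unrelated to the prior: the Kantorovich distance (Theorem \ref{thm:K}) and the total variation distance (Theorem \ref{thm:TV}). The former gives hypothesis (8) of \cite{CDFM}, in the case $p=1$, with bounded constants. Neither of these two estimates extends to all Gaussian priors.

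Let us describe the method. The analogue of Theorem \ref{thm:main} for the posterior \emph{mode} follows from convex duality (see, e.g., \cite{AS}), because proximal maps are nonexpansive. To move the whole posterior, we start from the velocity field used in \cite{DM2}, which here solves a Helffer--Sj\"ostrand equation \cite{HS}. The usual energy estimate for this field gives \eqref{eq:main} only with a constant of order $\sqrt n$. The new point is an estimate of one order higher, in which the third cumulants of the model are absorbed with no loss in $n$ or in the dimension. The computation is of Bochner type \cite{BGL}, and the control of third derivatives by second ones is akin to the self-concordance of \cite{B}.

Section \ref{sect:main} contains the theorems and their proofs. In Section \ref{sect:appl} we discuss their sharpness, add covariates, and carry out the two applications proposed in \cite{DM1}.

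\section{Lipschitz dependence on data}\label{sect:main}

Let $k(x,y):=\int_\Theta\theta(x)\theta(y)\,\pi(\ud\theta)$. The associated \emph{maximum mean discrepancy} \cite{G} and its diameter are defined by
\[
D(\mu,\nu)^2:=\int_\X\!\int_\X k(x,y)\,(\mu-\nu)(\ud x)\,(\mu-\nu)(\ud y),\qquad
\sigma:=\sup_{x,y\in\X}D(\delta_x,\delta_y).
\]
Thus $D(\mu,\nu)^2$ is the prior variance of $\int\theta\,\ud(\mu-\nu)$. For the Wiener measure on $\X=[0,T]$ we have $\sigma^2=T$ and $D(\mu,\nu)=\|F_\mu-F_\nu\|_{L^2(0,T)}$, where $F_\mu$ is the distribution function of $\mu$. For Mat\'ern priors, $D$ is a negative Sobolev norm.

\begin{theorem}\label{thm:main}
In the setting of \emph{Section \ref{sect:intro}}, for all $n\ge1$ and $\mu,\nu\in\Pc(\X)$,
\[
\W_2^{D}\big(\pi_n^*(\cdot\,|\,\mu),\pi_n^*(\cdot\,|\,\nu)\big)\le L_\sigma\,D(\mu,\nu),\qquad
L_\sigma:=\max\Big\{1,\ \tfrac14\sqrt{\sigma^2+8}\Big\}.
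\]
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a finite sample space.} Take Borel maps $p_N:\X\to\X$ with finite range that converge uniformly to the identity. Let $\lambda_N,\mu_N,\nu_N$ be the images of $\lambda,\mu,\nu$ under $p_N$, and let $P_\theta^N$ be the model with reference measure $\lambda_N$. Its likelihood at $\mu_N$ is
\[
\exp\Big\{n\int_\X\theta\circ p_N\,\ud\mu-nM(\theta\circ p_N)\Big\}.
\]
This converges for every $\theta$ to the original likelihood. It is bounded by $e^{2n\|\theta\|_\infty}$, which is $\pi$-integrable by Fernique's theorem. Hence the posteriors on $\Theta$ converge in total variation.

The measure $P^N_\theta$ is the image of $P_{\theta\circ p_N}$ under $p_N$, and $P_{\theta\circ p_N}\to P_\theta$ in total variation. Moreover, $p_N$ moves any probability measure by at most $\sup_xD(\delta_x,\delta_{p_N(x)})\to0$. Therefore
\begin{equation}\label{eq:approx}
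\big|D(P^N_\theta,P^N_{\theta'})-D(P_\theta,P_{\theta'})\big|\le\varepsilon_N(\theta)+\varepsilon_N(\theta'),
\end{equation}
where the functions $\varepsilon_N$ are uniformly bounded and tend to zero pointwise. It follows that both sides of the claimed inequality pass to the limit, and we may assume that $\X$ is finite. Mixing $\lambda$ with a vanishing multiple of the uniform measure, we may assume in the same way that $\lambda$ charges every point.

On a finite set we can write $\theta(x)=a\cdot t(x)$, where $a$ is a standard Gaussian vector in some $\R^N$ and $t:\X\to\R^N$. We use $a$ as the parameter and put $t(\mu):=\int t\,\ud\mu$, so that $D(\mu,\nu)=|t(\mu)-t(\nu)|$. The centered statistic $\bar t(x):=t(x)-t(P_a)$ satisfies $|\bar t|\le\sigma$. We have
\begin{equation}\label{eq:cumulants}
\nabla M=t(P_a),\qquad \Sigma:=\nabla^2M=\int\bar t\otimes\bar t\,\ud P_a,\qquad
\Gamma[y]:=n\,\partial_y\Sigma=n\int(y\cdot\bar t)\,\bar t\otimes\bar t\,\ud P_a
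\end{equation}
for $y\in\R^N$. Note that $\Gamma[y]z=\Gamma[z]y$. All derivatives of $M$ of positive order are cumulants of $t$, hence bounded. We finally set $H:=I+n\Sigma$.

\smallskip
\emph{Step 2: the velocity field.} Put $u:=n\,(t(\nu)-t(\mu))$. For $s\in[0,1]$, the law of $a$ under $\pi_n^*(\cdot\,|\,(1-s)\mu+s\nu)$ is $Q_s(\ud a)\propto e^{-V_s(a)}\ud a$, where
\[
V_s(a):=\tfrac12|a|^2+nM(a)-n\,a\cdot t(\mu)-s\,a\cdot u,\qquad \nabla^2V_s=H\ge I.
\]
For fixed $s$, we write $\E$ for the integral with respect to $Q_s$ and $\Lc:=\Delta-\nabla V_s\cdot\nabla$. This operator acts on vector fields componentwise.

Let $(A_r^a)_{r\ge0}$ solve $\ud A_r=-\nabla V_s(A_r)\,\ud r+\sqrt2\,\ud B_r$ with $A_0=a$. Its Jacobian with respect to $a$ solves $\dot J_r=-H(A_r)J_r$, so that $\|J_r\|\le e^{-r}$. Each higher derivative in $a$ solves the same linear equation with zero initial value and a forcing term. The forcing is a sum of products of at least two lower derivatives, with bounded coefficients. By induction, every derivative is $O(e^{-r})$, uniformly in $a$, $s$ and the Brownian path. Denoting by $\mathsf E$ the expectation over that path, we can thus define
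\[
\varphi_s(a):=\int_0^\infty\Big(\mathsf E[u\cdot A_r^a]-\int u\cdot a'\,Q_s(\ud a')\Big)\ud r,\qquad
v=v_s:=\nabla\varphi_s=\int_0^\infty\mathsf E[J_r^{\top}u]\,\ud r .
\]
The field $v_s$ is continuous in $s$ and satisfies $|v_s|\le|u|$. Its derivatives in $a$ of every order are bounded, uniformly in $s$, which justifies all the integrations by parts below. By construction $-\Lc\varphi_s=u\cdot a-\E[u\cdot a]$, and differentiation gives
\begin{equation}\label{eq:HS}
Hv=u+\Lc v .
\end{equation}

Since $\partial_sQ_s=(u\cdot a-\E[u\cdot a])Q_s$, the continuity equation $\partial_sQ_s+\operatorname{div}(v_sQ_s)=0$ holds. A narrowly continuous solution of this equation with bounded Lipschitz velocity is transported by the flow \cite[Proposition 8.1.8]{AGS}. Thus, if $a_0\sim Q_0$ and $\dot a_s=v_s(a_s)$, then $a_s\sim Q_s$. Along the flow, $t(P_{a_s})$ has derivative $\Sigma v_s$. By Minkowski's inequality, if $\ud(P,P')=\|t(P)-t(P')\|$ for some norm on $\R^N$, then
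\begin{equation}\label{eq:speed}
\W_2^{\ud}\big(\pi_n^*(\cdot\,|\,\mu),\pi_n^*(\cdot\,|\,\nu)\big)\le\frac1n\sup_{s\in[0,1]}\big(\E\|n\Sigma v_s\|^2\big)^{1/2}.
\end{equation}

\smallskip
\emph{Step 3: a second order identity.} Let $S:=\nabla v=\nabla^2\varphi_s$, a symmetric matrix. By \eqref{eq:HS}, $\partial_j\Lc v=HSe_j+\Gamma[v]e_j$, where $(e_j)$ is the canonical basis. Integration by parts gives $\E|\Lc v|^2=-\sum_j\E[\partial_j\Lc v\cdot\partial_jv]$, that is,
\begin{equation}\label{eq:bochner}
\E|\Lc v|^2+\E\tr(SHS)=-\E\tr(\Gamma[v]S).
\end{equation}
For any $y\in\R^N$, from \eqref{eq:cumulants} and $|\bar t|\le\sigma$ we get the pointwise bound
\begin{equation}\label{eq:third}
|\tr(\Gamma[y]S)|\le\sigma n\int|y\cdot\bar t|\,|S\bar t|\,\ud P_a\le\sigma\,(y\cdot n\Sigma y)^{1/2}\,\tr(SHS)^{1/2}.
\end{equation}
Put $\beta^2:=\E[v\cdot n\Sigma v]$. By \eqref{eq:third}, the right-hand side of \eqref{eq:bochner} is at most $\frac14\sigma^2\beta^2+\E\tr(SHS)$. Whence,
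\begin{equation}\label{eq:Lv}
\E|\Lc v|^2\le\tfrac14\sigma^2\beta^2 .
\end{equation}

\smallskip
\emph{Step 4: conclusion.} We multiply \eqref{eq:HS} by $v$ and use $\E[v\cdot\Lc v]\le0$. This yields the energy estimate
\[
\beta^2\le\E\big[u\cdot v-|v|^2\big]\le\tfrac14|u|^2 .
\]
On the other hand, $|Hv|^2=|v|^2+2\,v\cdot n\Sigma v+|n\Sigma v|^2$ and $\E[\Lc v]=0$. So \eqref{eq:HS} and \eqref{eq:Lv} entail
\[
\E|n\Sigma v|^2+2\beta^2\le\E|Hv|^2=|u|^2+\E|\Lc v|^2\le|u|^2+\tfrac14\sigma^2\beta^2 .
\]
If $\sigma^2\le8$, then $\E|n\Sigma v|^2\le|u|^2$. Otherwise, the energy estimate gives $\E|n\Sigma v|^2\le\frac1{16}(\sigma^2+8)|u|^2$. Since $|u|=nD(\mu,\nu)$, the theorem follows from \eqref{eq:speed}.
\end{proof}

\begin{remark}\label{rem:TV}\rm
In Step 2, the variance of $u\cdot a$ equals $\E[u\cdot v]\le|u|^2$, which is a case of the Brascamp--Lieb inequality \cite{BL}. Integrating the formula for $\partial_sQ_s$, we obtain
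\[
\dtv\big(\pi_n^*(\cdot\,|\,\mu),\pi_n^*(\cdot\,|\,\nu)\big)\le\tfrac n2\,D(\mu,\nu),
\]
where $\dtv(\pi_1,\pi_2):=\sup_B|\pi_1(B)-\pi_2(B)|$. For the Wiener prior and one observation this is H\"older continuity with exponent $1/2$, the endpoint of the range found in \cite{DM1}. No modulus independent of $n$ can hold for the total variation distance \emph{between posteriors}, as they concentrate at different points.
\end{remark}

Theorem \ref{thm:main} yields a modulus of continuity in any of the usual weak distances. In particular, the posterior is qualitatively robust in the sense of \cite{Ha}.

\begin{corollary}
Suppose that $D(\mu,\nu)>0$ whenever $\mu\ne\nu$, and let $\ud$ metrize weak convergence on $\Pc(\X)$. Then there is a modulus of continuity $w$, independent of $n$ and $\lambda$, such that $\W_1^{\ud}(\pi_n^*(\cdot\,|\,\mu),\pi_n^*(\cdot\,|\,\nu))\le w(\ud(\mu,\nu))$ for all $\mu,\nu\in\Pc(\X)$.
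\end{corollary}

\begin{proof}
The distance $D$ is continuous on the compact space $(\Pc(\X),\ud)$, so $D$ and $\ud$ are uniformly equivalent. Hence $\ud\le w_1(D)$ and $D\le w_2(\ud)$ for some concave moduli $w_1,w_2$. By Jensen's inequality we can take $w(r)=w_1(L_\sigma w_2(r))$.
\end{proof}

We now turn to the Wiener prior and to the \emph{Kantorovich distance} $\dk(\mu,\nu):=\|F_\mu-F_\nu\|_{L^1(0,T)}$. Shifting one observation by $h$ changes the empirical measure by $h/n$ in $\dk$, but by $\sqrt h/n$ in $D$. The next result therefore requires a finer use of \eqref{eq:bochner}, in which the symmetry of $S$ plays a role.

\begin{theorem}\label{thm:K}
Let $\X=[0,T]$, let $\pi$ be the Wiener measure and let $\lambda\in\Pc(\X)$ be arbitrary. Then, for all $n\ge1$ and $\mu,\nu\in\Pc(\X)$,
\[
\W_2^{\dk}\big(\pi_n^*(\cdot\,|\,\mu),\pi_n^*(\cdot\,|\,\nu)\big)\le C_T\,\dk(\mu,\nu),\qquad C_T:=1+2\sqrt T\,(2+T).
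\]
\end{theorem}

\begin{proof}
We keep the notation of the proof of Theorem \ref{thm:main}. Its first step applies to $\dk$ without change. So we replace $\X$ by the grid $\{0,h,\dots,Nh\}$, where $h=T/N$, and assume that $\lambda$ charges every point. We can take $t_i:=t(ih)=\sqrt h\,(e_1+\dots+e_i)$, with $t_0=0$. Then
\[
\dk(\mu,\nu)=\sqrt h\,\|t(\mu)-t(\nu)\|_1,\qquad |t_i-t_j|^2=h|i-j|,\qquad\sigma^2=T .
\]
The plan is to compare $v$ with the field $v^0:=H^{-1}u$, which obeys a maximum principle.

\smallskip
\emph{Step 1: the maximum principle.} Fix $a\in\R^N$ and $l\in\{1,\dots,N\}$, and put
\[
q:=H^{-1}e_l,\qquad y:=n\Sigma q=e_l-q,\qquad \Lambda_i:=nP_a(\{ih\})>0,\qquad f_i:=q\cdot\bar t_i .
\]
We have $\sum_i\Lambda_if_i=0$ and $y=\sum_i\Lambda_if_i\bar t_i=\sum_i\Lambda_if_it_i$. Hence, for $1\le j\le N$,
\begin{equation}\label{eq:recursion}
y_j=\sqrt h\sum_{i\ge j}\Lambda_if_i=-\sqrt h\sum_{i<j}\Lambda_if_i,\qquad
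f_j-f_{j-1}=\sqrt h\,\big(\mathbf 1_{\{j=l\}}-y_j\big).
\end{equation}
By backward induction, the sequences $f_N,\dots,f_l$ and $y_N,\dots,y_l$ have the sign of $f_N$ and nondecreasing absolute values. By forward induction, the sequences $-f_0,\dots,-f_{l-1}$ and $y_1,\dots,y_l$ have the sign of $-f_0$ and nondecreasing absolute values. The two signs agree, since $y_l$ occurs in both lists. They are positive, since $f_l-f_{l-1}+\sqrt h\,y_l=\sqrt h$. The same relation bounds $f_l$ and $-f_{l-1}$ by $\sqrt h$. Finally, summation over $j$ gives $\sqrt h\,(1-\sum_jy_j)=f_N-f_0>0$. Summing up,
\begin{equation}\label{eq:max}
0<y_j\le y_l,\qquad\sum_jy_j\le1,\qquad|f_i|\le\sqrt h,\qquad f_i>0\iff i\ge l .
\end{equation}
As $l$ is arbitrary, the matrix $n\Sigma H^{-1}$ has norm at most one on $(\R^N,\|\cdot\|_1)$.

\smallskip
\emph{Step 2: the third cumulants.} We claim that, for every symmetric matrix $R$,
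\begin{equation}\label{eq:claim}
|\tr(\Gamma[q]R)|\le2\sqrt h\,\tr(RHR)^{1/2}.
\end{equation}
Writing $\bar t_i=(t_i-t_l)+\bar t_l$ in one of the two factors, we get
\begin{equation}\label{eq:split}
\tr(\Gamma[q]R)=\sum_i\Lambda_if_i\,\bar t_i\cdot R\bar t_i=\sum_i\Lambda_if_i\,(t_i-t_l)\cdot R\bar t_i+\bar t_l\cdot Ry .
\end{equation}
By \eqref{eq:recursion} and \eqref{eq:max},
\[
\sum_i\Lambda_if_i^2\,|t_i-t_l|^2\le h^{3/2}\sum_i\Lambda_i|f_i|\,|i-l|=h\sum_jy_j\le h .
\]
Since $\sum_i\Lambda_i|R\bar t_i|^2\le\tr(RHR)$, the first term on the right of \eqref{eq:split} is at most $\sqrt h\,\tr(RHR)^{1/2}$ in absolute value.

For the second term, \eqref{eq:recursion} gives $\sum_{i\ge l}\Lambda_if_i(t_i-t_l)=\sum_{j>l}y_je_j$, and therefore
\begin{equation}\label{eq:repr}
y_l\,\bar t_l=\sqrt h\,\Big(\sum_{i\ge l}\Lambda_if_i\,\bar t_i-\sum_{j>l}y_je_j\Big).
\end{equation}
We take the scalar product with $q$ and recall that $q_j=-y_j$ for $j>l$. This shows that
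\[
\sum_{i\ge l}\Lambda_if_i^2+\sum_{j>l}y_j^2=\frac{y_lf_l}{\sqrt h}\le y_l .
\]
Now we take the scalar product of \eqref{eq:repr} with any $z\in\R^N$. Since $z\cdot Hz=\sum_i\Lambda_i(\bar t_i\cdot z)^2+|z|^2$, the Cauchy--Schwarz inequality yields $y_l\,(\bar t_l\cdot z)^2\le h\,z\cdot Hz$. For $z=Ry$ we have
\[
z\cdot Hz\le|y|^2\tr(RHR)\le y_l\tr(RHR)
\]
by \eqref{eq:max}. Thus $(\bar t_l\cdot Ry)^2\le h\tr(RHR)$, and \eqref{eq:claim} follows. By linearity in $u$, at every point $a$ and for every symmetric $R$,
\begin{equation}\label{eq:kappa}
|\tr(\Gamma[v^0]R)|\le\kappa\,\tr(RHR)^{1/2},\qquad\kappa:=2\sqrt h\,\|u\|_1=2n\,\dk(\mu,\nu).
\end{equation}

\smallskip
\emph{Step 3: comparison of $v$ with $v^0$.} Let $Y^2$ denote the left-hand side of \eqref{eq:bochner}, and put $\rho:=v-v^0$. By \eqref{eq:HS}, $H\rho=\Lc v$. The field $v^0$ is smooth and bounded, with bounded derivative $\nabla v^0=-H^{-1}\Gamma[v^0]$. Integrating by parts, we find
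\[
\E[\rho\cdot H\rho]=\E[\rho\cdot\Lc v]=-\E\tr(S^2)-\E\tr(\Gamma[v^0]R),\qquad R:=\tfrac12\big(H^{-1}S+SH^{-1}\big).
\]
In an orthonormal eigenbasis of $H$ we have $|R_{ij}|\le|S_{ij}|$, because $H\ge I$. Hence $\tr(RHR)\le\tr(SHS)$, and \eqref{eq:kappa} gives $\E[\rho\cdot H\rho]\le\kappa Y$.

We now split $\Gamma[v]=\Gamma[v^0]+\Gamma[\rho]$ in \eqref{eq:bochner}. We apply \eqref{eq:kappa} to the first part and \eqref{eq:third} to the second, and obtain
\[
Y^2\le\kappa Y+\sigma\,(\kappa Y)^{1/2}\,Y\le\Big(\kappa+\frac{\sigma^2\kappa}2+\frac Y2\Big)Y .
\]
Consequently $(\E|\Lc v|^2)^{1/2}\le Y\le(2+T)\kappa$. Finally, $n\Sigma v=n\Sigma H^{-1}(u+\Lc v)$, so Step 1 entails
\[
\sqrt h\,\|n\Sigma v\|_1\le\sqrt h\,\|u\|_1+\sqrt h\,\|\Lc v\|_1\le n\,\dk(\mu,\nu)+\sqrt T\,|\Lc v| .
\]
The theorem follows from \eqref{eq:speed}.
\end{proof}

Our last theorem concerns the strong topology on densities. We say that $\pi$ is \emph{of resistance type} if, for any distinct points $x_0,\dots,x_N\in\X$, the increments $\zeta_i:=\theta(x_i)-\theta(x_0)$, $1\le i\le N$, have a joint density proportional to
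\[
\exp\Big\{-\sum_{0\le i<j\le N}c_{ij}(\zeta_i-\zeta_j)^2\Big\},\qquad\zeta_0:=0,
\]
for some coefficients $c_{ij}\ge0$. The Wiener measure has this property, by independence of increments. In general, the property says that $D(\delta_x,\delta_y)^2$ is a resistance metric. It thus holds for fractional Brownian motion with Hurst index at most $1/2$ (see \cite[Chapter 16]{Ki}).

\begin{theorem}\label{thm:TV}
If $\pi$ is of resistance type, then, for all $n\ge1$ and $\mu,\nu\in\Pc(\X)$,
\[
\W_1^{\dtv}\big(\pi_n^*(\cdot\,|\,\mu),\pi_n^*(\cdot\,|\,\nu)\big)\le2\Big(1+\frac1n\Big)\,\dtv(\mu,\nu).
\]
\end{theorem}

\begin{proof}
In the first step of the proof of Theorem \ref{thm:main}, we have $\dtv(P^N_\theta,P^N_{\theta'})=\dtv(P_{\theta\circ p_N},P_{\theta'\circ p_N})$. So \eqref{eq:approx} holds for $\dtv$. Since also $\dtv(\mu_N,\nu_N)\le\dtv(\mu,\nu)$, we may again assume that $\X=\{0,\dots,N\}$ and that all the masses $\lambda_i$ are positive.

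We remove the normalization of $P_\theta$ by adding a free constant to $\theta$, a classical device (see, e.g., \cite{DKRV}). For a nonzero vector $m\in[0,\infty)^{N+1}$, with $|m|:=\sum_im_i$, consider on $\R^{N+1}$ the density
\[
g_m(z)\propto\exp\Big\{m\cdot z-\sum_i\lambda_ie^{z_i}-\sum_{i<j}c_{ij}(z_i-z_j)^2\Big\}.
\]
In the variables $Z:=\sum_i\lambda_ie^{z_i}$ and $\zeta_i:=z_i-z_0$, we have $z_0=\log Z-M(\zeta)$. The measure $g_m(z)\,\ud z$ is therefore proportional to
\[
Z^{|m|-1}e^{-Z}\,\ud Z\ \otimes\ e^{m\cdot\zeta-|m|M(\zeta)}\,\pi(\ud\zeta).
\]
Hence $g_m$ can be normalized, and $\E\log Z=\psi(|m|)$, where $\psi$ is the digamma function. For $m=n\mu$, the law of $P_z=P_\zeta$ is that of $P_\theta$ under $\pi_n^*(\cdot\,|\,\mu)$.

Let $m\le m'$ componentwise. The quadratic form in $g_m$ is submodular, because $c_{ij}\ge0$. It follows that
\[
g_{m'}(z\vee z')\,g_m(z\wedge z')\ge g_{m'}(z')\,g_m(z)\qquad\forall\ z,z'\in\R^{N+1}.
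\]
By the Holley--Preston theorem \cite{P}, this inequality implies that there are $z\sim g_m$ and $z'\sim g_{m'}$ with $z\le z'$ almost surely. Then $P_{z'}\ge(Z/Z')P_z$, and so
\[
\E\,\dtv(P_z,P_{z'})\le\E\Big[1-\frac Z{Z'}\Big]\le\E\log\frac{Z'}Z=\psi(|m'|)-\psi(|m|).
\]
We apply this with $m'=n(\mu\vee\nu)$, first for $m=n\mu$ and then for $m=n\nu$, and glue the two couplings. In both cases $|m|=n$ and $|m'|=n+n\,\dtv(\mu,\nu)$. The conclusion follows, since $\psi$ is concave and $\psi'(n)\le n^{-1}+n^{-2}$.
\end{proof}

\section{Examples and applications}\label{sect:appl}

\subsection{Sharpness of the constant}

For $\sigma^2\le8$ the constant $L_\sigma=1$ cannot be lowered. Indeed, let $\X=\{0,1\}$, let $\lambda$ be uniform and let $\theta(1)-\theta(0)$ have variance $\sigma^2>0$. If $\mu$ and $\nu$ charge both points, the two posterior laws of $P_\theta$ concentrate at $\mu$ and $\nu$ as $n\to\infty$. Their distance thus tends to $D(\mu,\nu)$.

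We next show that the linear growth of $L_\sigma$ is necessary, even for $p=1$ and $n=1$. The example is a random energy model \cite{De} in its frozen phase. Let $\gamma$ be the standard normal density and let $b>0$ solve $N\gamma(b)=b$, so that $b\sim\sqrt{2\log N}$. Given independent standard normal variables $g_0,\dots,g_N$, we put on $\X=\{0,\dots,N\}$
\[
\theta(0)=g_0,\qquad\theta(i)=2b\,g_i,\qquad\lambda(\{i\})=e^{-2b^2}\lambda(\{0\})\qquad(1\le i\le N).
\]
For large $N$ we have $\sigma^2=8b^2$. The masses of $P_\theta$ are proportional to $e^{g_0}$ and $e^{2y_i}$, where $y_i:=b(g_i-b)$. The points $y_i$ have intensity $e^{-y-y^2/(2b^2)}\ud y$, so they converge in law to a Poisson process with intensity $e^{-y}\ud y$. The points below $-r$ contribute at most $e^{-r}$ to the mean of $\sum_ie^{2y_i}$. Hence $(\max_ie^{2y_i},\sum_ie^{2y_i})$ converges in law to a pair $(U,Z)$ that is independent of $g_0$ and satisfies $0<U\le Z<\infty$.

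For $s\in[0,1]$, let $\mu_s$ give mass $s$ to $0$ and spread the remaining mass uniformly. Then $D(\mu_s,\mu_{s'})^2\le1+4b^2/N\to1$. With $\bar g:=\frac1N\sum_{i\ge1}g_i$, the likelihood at $\mu_s$ is proportional to
\[
\frac{e^{sg_0+2b(1-s)\bar g}}{e^{g_0}+\sum_ie^{2y_i}},
\]
which is bounded in $L^2$ uniformly in $N$. Therefore the posterior mean of $\Phi(P_\theta):=\max_{i\ge1}P_\theta(\{i\})$ converges to
\[
m(s):=\frac{\E\big[e^{sg_0}\,U\,(e^{g_0}+Z)^{-2}\big]}{\E\big[e^{sg_0}\,(e^{g_0}+Z)^{-1}\big]}>0 .
\]
Suppose that $m$ equals a constant $c$ on $[0,1]$. By uniqueness of Laplace transforms, $\E[U(r+Z)^{-2}]=c\,\E[(r+Z)^{-1}]$ for all $r>0$. Multiplying by $r$ and letting $r\to\infty$, we get $c=0$, a contradiction. So $m(s)\ne m(s')$ for some $s,s'$. Since $2b\,\Phi$ is $1$-Lipschitz with respect to $D$, we conclude that
\[
\W_1^D\big(\pi_1^*(\cdot\,|\,\mu_s),\pi_1^*(\cdot\,|\,\mu_{s'})\big)\ge c_0\,\sigma\,D(\mu_s,\mu_{s'})
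\]
for all large $N$, with a universal constant $c_0>0$.

\subsection{The role of the distance}

Theorems \ref{thm:K} and \ref{thm:TV} fail for general Gaussian priors. Let $\lambda$ be the Lebesgue measure on $[0,1]$ and let $\theta(x)=-ax^2$, with $a$ standard normal. Take $j\in\{0,1\}$ observations equal to $1$ and the other $n-j$ equal to $0$. The two empirical measures are at distance $1/n$, both in $\dk$ and in $\dtv$.

The posterior density of $a$ is proportional to $\exp\{-a^2/2-ja-nM(a)\}$, where $M(a)=-\frac12\log a+\mathrm{const}+O(e^{-a})$ as $a\to+\infty$. By Laplace's method and strong log-concavity, $a-\sqrt{n/2}$ converges with all its moments to a normal variable with mean $-j/2$ and variance $1/2$. Up to exponentially small errors, the mean of $P_\theta$ is a constant multiple of $a^{-1/2}$, and $P_\theta([0,n^{-1/4}])=\operatorname{erf}(a^{1/2}n^{-1/4})$. When $j$ passes from $0$ to $1$, the posterior expectations of these two functionals change by amounts of exact order $n^{-3/4}$ and $n^{-1/2}$. Hence the best constant in \eqref{eq:main} at sample size $n$ grows at least like $n^{1/4}$ for $\dk$, and at least like $n^{1/2}$ for $\dtv$.

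We do not know whether Theorem \ref{thm:K} holds for integrated Brownian motion.

\subsection{Density regression and classification}

Theorem \ref{thm:main} extends to models with covariates. Let $\X=\mathbb S\times\mathbb Y$ be a product of compact metric spaces, let $\lambda\in\Pc(\mathbb Y)$, and consider the conditional model $P_\theta(\ud y\,|\,z)\propto e^{\theta(z,y)}\lambda(\ud y)$. Given a design measure $m\in\Pc(\mathbb S)$, we put
\[
P_\theta(\ud z\,\ud y):=m(\ud z)P_\theta(\ud y\,|\,z),\qquad
M(\theta):=\int_{\mathbb S}\log\Big(\int_{\mathbb Y}e^{\theta(z,y)}\lambda(\ud y)\Big)m(\ud z),
\]
and define $\pi_n^*$ as before.

\begin{corollary}
In this setting, the estimate of \emph{Theorem \ref{thm:main}} holds for all $\mu,\nu\in\Pc(\X)$ with first marginal $m$, and $\sigma$ can be replaced by $\sup_{z,y,y'}D(\delta_{(z,y)},\delta_{(z,y')})$.
\end{corollary}

\begin{proof}
In Step 1 we discretize the two factors separately. The formulas \eqref{eq:cumulants} then hold with $\bar t(z,y):=t(z,y)-\int t(z,y')P_a(\ud y'\,|\,z)$, whose norm is bounded by the new value of $\sigma$. The derivatives of $M$ are still bounded, so Steps 2--4 are unchanged.
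\end{proof}

Gaussian process classification corresponds to $\mathbb Y=\{0,1\}$ and $\theta(z,y)=y\,g(z)$. Let $K$ be the prior covariance matrix of $g$ at the design points $z_1,\dots,z_n$, and let $y,y'\in\{0,1\}^n$ be two vectors of labels. Then the two posterior vectors $\mathbf p,\mathbf p'\in[0,1]^n$ of success probabilities can be coupled so that
\[
\E\big[(\mathbf p-\mathbf p')\cdot K(\mathbf p-\mathbf p')\big]\le L_\sigma^2\;(y-y')\cdot K(y-y'),\qquad\sigma^2=\max_iK_{ii}.
\]
In Gaussian regression, the corresponding inequality says that the smoother matrix $K(K+I)^{-1}$ is a contraction. Here it holds for the exact non-Gaussian posterior and for any design.

\subsection{Grouped data}

Let $\X$ be partitioned into finitely many cells of positive $\lambda$-measure, and let $A(x)$ be the cell containing $x$. If only the cells of the observations are recorded, the posterior is
\[
\overline\pi_x(\ud\theta)\propto\prod_{i=1}^nP_\theta(A(x_i))\,\pi(\ud\theta).
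\]
How fine the partition must be for $\overline\pi_x$ to approximate $\pi_n(\cdot\,|\,x)$ is a question raised in \cite{DM1}, in connection with \cite{RS}. For our models the answer does not depend on $n$.

\begin{corollary}\label{cor:grouped}
If $D(\delta_z,\delta_{z'})\le\eta$ whenever $z$ and $z'$ lie in the same cell, then $\W_2^D(\pi_n(\cdot\,|\,x),\overline\pi_x)\le L_\sigma\eta$ for all $n\ge1$ and $x\in\X^n$. For the Wiener prior and intervals of length at most $h$, there holds $\W_2^{\dk}(\pi_n(\cdot\,|\,x),\overline\pi_x)\le C_Th$.
\end{corollary}

\begin{proof}
By Fubini's theorem, $\overline\pi_x$ is a mixture of the posteriors $\pi_n(\cdot\,|\,y)$ with $y_i\in A(x_i)$ for all $i$. For such $y$ we have $D(\emp^x,\emp^y)\le\eta$ in the first case and $\dk(\emp^x,\emp^y)\le h$ in the second. We conclude by Theorems \ref{thm:main} and \ref{thm:K} and by convexity of the squared Wasserstein distance.
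\end{proof}

For the Wiener prior, a mesh $h=o(n^{-1/2})$ thus makes the grouping error $o(n^{-1/2})$ for every sample. When $\lambda$ is the normalized Lebesgue measure, the order $h$ cannot be improved uniformly in $n$. To see this, take cells of length $h$ and two positive continuous densities that have the same cell probabilities and are at Kantorovich distance at least $h/2$. Samples from them can be coupled so that they have the same grouped posterior. By the consistency theorem recalled below, their exact posteriors concentrate at the two densities. So one of the two errors is asymptotically at least $h/4$.

\subsection{Consistency through continuity}

Let $\xi=(\xi_1,\dots,\xi_n)$ be i.i.d.\ from an arbitrary $P_0\in\Pc(\X)$. The scheme of \cite[Section 3.5]{DM1} compares $\pi_n(\cdot\,|\,\xi)$ with the deterministic measure $\pi_n^*(\cdot\,|\,P_0)$, by a local continuity estimate together with a large deviation bound. Our estimates are global, so no localization is needed. Since $\E\,D(\emp^\xi,P_0)^2\le\sigma^2/(2n)$, for every Gaussian prior we have
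\[
\E\Big[\W_2^D\big(\pi_n(\cdot\,|\,\xi),\pi_n^*(\cdot\,|\,P_0)\big)^2\Big]\le\frac{L_\sigma^2\,\sigma^2}{2n}.
\]
Likewise, since $\E\,\dk(\emp^\xi,P_0)\le T/(2\sqrt n)$, for the Wiener prior we have
\[
\E\Big[\W_2^{\dk}\big(\pi_n(\cdot\,|\,\xi),\pi_n^*(\cdot\,|\,P_0)\big)\Big]\le\frac{C_T\,T}{2\sqrt n}.
\]
Here $P_0$ need not belong to the model. Independence enters only through the rate of convergence of the empirical measure.

Theorem \ref{thm:TV} transfers strong consistency from regular densities to their $L^1$ closure, and makes it stable under arbitrary corruption of the sample. We start from the following consequence of \cite[Theorem 3.1]{VZ}: if $\theta_0$ belongs to the support of $\pi$ and the data are i.i.d.\ from $P_{\theta_0}$, then $\E\int\dtv(P_\theta,P_{\theta_0})\,\pi_n(\ud\theta\,|\,\xi)\to0$. The use of bounded differences below follows Devroye's argument for kernel estimators \cite{Dev}.

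\begin{corollary}
Let $\pi$ be the Wiener measure, let $\lambda$ be the normalized Lebesgue measure on $[0,T]$, and let $\xi_1,\xi_2,\dots$ be i.i.d.\ from any $P_0\ll\lambda$. For $\epsilon\in[0,1]$, let $\mathcal Y_n$ be the set of samples that differ from $(\xi_1,\dots,\xi_n)$ in at most $\epsilon n$ entries. Then, almost surely,
\[
\limsup_{n\to\infty}\ \sup_{y\in\mathcal Y_n}\int_\Theta\dtv(P_\theta,P_0)\,\pi_n(\ud\theta\,|\,y)\le2\epsilon .
\]
\end{corollary}

\begin{proof}
Denote the integral by $G_n(y)$. By Theorem \ref{thm:TV}, a change in one entry of $y$ changes $G_n$ by at most $2(1+\frac1n)/n\le4/n$. It is therefore enough to prove that $G_n(\xi)\to0$ almost surely. McDiarmid's inequality \cite{Mc} gives
\[
\mathbb P\big(|G_n(\xi)-\E G_n(\xi)|>r\big)\le2e^{-nr^2/8},
\]
so it remains to show that $\E G_n(\xi)\to0$.

Given $\eta>0$, choose a continuous $\theta_0$ with $\theta_0(0)=0$ and $\dtv(P_0,P_{\theta_0})\le\eta$. Couple $\xi$ with an i.i.d.\ sample $\xi'$ from $P_{\theta_0}$ so that $\mathbb P(\xi_i\ne\xi_i')\le\eta$ for every $i$. Since $\theta_0$ lies in the support of $\pi$, we get $\E G_n(\xi)\le\E G_n(\xi')+4\eta\le5\eta+o(1)$. As $\eta$ is arbitrary, the proof is complete.
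\end{proof}

The corollary covers densities of infinite entropy. These are at infinite Kullback--Leibler divergence from every $P_\theta$, so the usual prior mass condition fails at them.

\end{document}
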